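\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setF}{\mathscr{F}}
\newcommand{\setM}{\mathscr{M}}
\newcommand{\setP}{\mathscr{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\let\emptyset\varnothing

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorexp}{Theorem A}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{On non-uniform boundedness of infinite matrix products\\ with alternating factors: sharp growth estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
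\maketitle

\begin{abstract}
Let $\setA$ and $\setB$ be finite sets of matrices such that every sequence $\{A_{i}\in\setA\}$ admits a sequence $\{B_{i}\in\setB\}$ keeping the $(N\times N)$-products $A_{n}B_{n}\cdots A_{1}B_{1}$ bounded. Kozyakin asked whether the bound can then be made independent of $\{A_{i}\}$. We show that it cannot, already for nonnegative $(2\times2)$-matrices, and we determine how large the failure can be. Let $\mu_{n}$ be the best bound that can be guaranteed over $n$ steps. For nonnegative matrices $\ln\mu_{n}=O(n^{1-1/(2^{N}-1)})$, and this order is attained for every $N\ge2$. For matrices with elements of arbitrary sign, the estimate $\ln\mu_{n}=o(n)$ admits no improvement, even for $N=2$. For nonnegative matrices, uniformity is restored if each $B_{n}$ is chosen with knowledge of only a fixed number of future factors $A_{i}$.
\end{abstract}

\section{Introduction}
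Throughout, $\setM(p,q)$ is the space of real $(p\times q)$-matrices, and $\setA\subset\setM(N,M)$, $\setB\subset\setM(M,N)$ are nonempty finite sets. We study how far the size of the products
\begin{equation}\label{E:prod}
\Pi_{n}=A_{n}B_{n}\cdots A_{1}B_{1},\qquad A_{i}\in\setA,~B_{i}\in\setB,\qquad \Pi_{0}=I,
\end{equation}
can be restrained by choosing the factors $B_{i}$ when the factors $A_{i}$ are imposed from outside.

These products are the transition matrices of the switching system
\[
x(n)=A_{n}u(n),\qquad u(n)=B_{n}x(n-1),
\]
in which $\{A_{n}\}$ is a disturbance and $\{B_{n}\}$ is a control. See~\cite{Koz19} for this interpretation and~\cite{ACDDHK} for a game-theoretic one. The smallest overshoot that can be guaranteed on a horizon of length $n$, when the disturbance is known, is
\begin{equation}\label{E:mu}
\mu_{n}=\max_{A_{1},\ldots,A_{n}}\ \min_{B_{1},\ldots,B_{n}}\ \max_{0\le k\le n}\|\Pi_{k}\|.
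\end{equation}

The theory of products from a single finite set rests on two uniformity principles~\cite{Koz90,DL92,BW92}. If all infinite products tend to zero, they do so at a common exponential rate. If all infinite products are bounded, they have a common bound. Kozyakin~\cite{Koz18} extended the first principle to the products~\eqref{E:prod} and asked whether the second extends too. In~\cite{Koz20} he obtained a positive answer when all matrices $AB$ are nonsingular, and when all factors are nonnegative and have no zero rows. Recently~\cite{Koz26} he proved that a common bound always exists for the disturbances beginning with a suitable fixed word. He also proved uniformity under the stronger assumption that the tails $A_{n}B_{n}\cdots A_{m}B_{m}$ can be kept bounded. The general question remained open.

We answer it in the negative (Theorem~\ref{T:example}), and the same example settles both problems posed in~\cite{Koz26}. Our main purpose is to find what takes the place of the principle. Suppose that every disturbance admits a control with bounded products.
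\begin{itemize}
\item For nonnegative matrices, $\ln\mu_{n}=O(n^{1-1/(2^{N}-1)})$ (Theorem~\ref{T:upper}). The exponents $\frac23,\frac67,\frac{14}{15},\ldots$ for $N=2,3,4,\ldots$ are all attained (Theorem~\ref{T:lower}).
\item Without sign restrictions, $\mu_{n}$ is subexponential but can exceed any prescribed subexponential sequence, already for $N=2$ (Theorem~\ref{T:signed}).
\item For nonnegative matrices, $\mu_{n}$ is bounded whenever boundedness can be achieved with a finite preview of the disturbance (Theorem~\ref{T:preview}).
\end{itemize}

Some of our tools have precedents. The quantities~\eqref{E:mu} come from~\cite{Koz20}, as does the concatenation of increasingly bad words, which we localize in Lemma~\ref{L:loop}. The families of supports in Section~\ref{S:upper} are a form of the subset construction of automata theory. Fractional powers of the word length, and nested words producing them, occur in Simon's work on min-plus automata~\cite{Simon}. For games with counters, uniform and non-uniform bounds are compared in~\cite{CF}, and the role of preview is studied in~\cite{Zim}. No results of~\cite{Simon,CF,Zim} are used below.

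\section{Path-Dependent Boundedness}\label{S:PDB}
Unless otherwise stated, $\|\cdot\|$ is the max-norm in $\mathbb{R}^{N}$ or the matrix norm generated by it. Passing to another norm changes $\mu_{n}$ by a bounded factor.

\begin{definition}
The products~\eqref{E:prod} are \emph{path-dependent bounded} if every sequence $\{A_{n}\in\setA\}$ admits a sequence $\{B_{n}\in\setB\}$ with $\sup_{n}\|\Pi_{n}\|<\infty$. They are \emph{uniformly} path-dependent bounded if this supremum can be kept below a constant independent of $\{A_{n}\}$.
\end{definition}

Uniform path-dependent boundedness is equivalent to $\sup_{n}\mu_{n}<\infty$, see~\cite[Lemma~1]{Koz20}.

A finite sequence $u=(A_{1},\ldots,A_{n})$ is called a \emph{word} of length $|u|=n$, and any sequence $B_{1},\ldots,B_{n}\in\setB$ is a \emph{response} to it. Words are written and concatenated in the order of time, which is opposite to the order of multiplication. Let $\nu(u)$ be the minimum of $\max_{0\le k\le|u|}\|\Pi_{k}\|$ over all responses, so that $\mu_{n}=\max_{|u|=n}\nu(u)$. Restricting and concatenating responses gives
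\begin{equation}\label{E:nu}
1\le\nu(u)\le\nu(uv)\le\nu(u)\nu(v).
\end{equation}
In particular, $\mu_{n}$ is nondecreasing. We fix $\varkappa\ge1$ with $\|AB\|\le\varkappa$ for all $A\in\setA$, $B\in\setB$.

A first estimate of $\mu_{n}$ follows from a known result.

\begin{theorexp}[{\cite[Theorem~2]{Koz18}}]
Suppose that every sequence $\{A_{n}\in\setA\}$ admits a sequence $\{B_{n}\in\setB\}$ with $\Pi_{n}\to0$. Then, for some $C>0$ and $\lambda\in(0,1)$, every $\{A_{n}\}$ admits a $\{B_{n}\}$ with $\|\Pi_{n}\|\le C\lambda^{n}$ for all $n$.
\end{theorexp}

If the products are path-dependent bounded, Theorem~A applies to the sets $e^{-\varepsilon}\setA$ and $\setB$ for every $\varepsilon>0$. Therefore
\begin{equation}\label{E:subexp}
\ln\mu_{n}=o(n).
\end{equation}
The sequence $\mu_{n}$ can nevertheless be unbounded.

\begin{theorem}\label{T:example}
Let $\setA=\{X,Y\}$ and $\setB=\{I,G\}$, where
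\[
X=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
Y=\begin{pmatrix}0&0\\2&0\end{pmatrix},\qquad
G=\begin{pmatrix}1&1\\0&0\end{pmatrix}.
\]
Then the products~\eqref{E:prod} are path-dependent bounded, but $\mu_{m(m+1)}\ge2^{m}$ for all $m\ge1$.
\end{theorem}

\begin{proof}
If $Y$ occurs at least twice in $\{A_{n}\}$, take $B_{n}\equiv I$. Since $YX^{j}Y=0$ for all $j\ge0$, the products eventually vanish. Otherwise take $B_{n}\equiv G$. Since $XG=G=G^{2}$, the products are eventually constant.

Now take $m$ copies of the word formed by one letter $Y$ followed by $m$ letters $X$, and any response. Each vector $\Pi_{k}e_{1}$ is zero or has the form $2^{j}e_{1}$ or $2^{j}e_{2}$. The exponent $j$ does not decrease until the vector vanishes, and each letter $Y$ either increases $j$ or annihilates the vector. So if the vector never vanishes, its norm reaches $2^{m}$.

If it vanishes, this happens at a letter $Y$ other than the first, and just before that step the vector is a multiple of $e_{2}$. But $XBe_{1}=e_{1}$ for both $B\in\setB$, and $XGe_{2}=e_{1}$. Hence, during the preceding $m$ steps, the vector was a multiple of $e_{2}$ and the response was $I$. Each of these steps doubled its norm.
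\end{proof}

Further examples will be specified as follows. Take a finite alphabet $\Sigma$ and, for each letter $a\in\Sigma$, a nonempty finite \emph{menu} $\setF_{a}\subset\setM(N,N)$. Put $M=N|\Sigma|$. Identify $a$ with the block row $A_{a}\in\setM(N,M)$ having $I$ in position $a$ and zeros elsewhere. Let $\setB$ consist of all block columns $(F_{a})_{a\in\Sigma}$ with $F_{a}\in\setF_{a}$. Then $\{A_{a}B:B\in\setB\}=\setF_{a}$, so responding to a letter means choosing a matrix from its menu. If the menus are nonnegative, so are $\setA$ and $\setB$.

\section{Nonnegative Matrices}\label{S:upper}
For nonnegative matrices, estimate~\eqref{E:subexp} improves by a power of $n$ that depends only on the dimension.

\begin{theorem}\label{T:upper}
Let all matrices $AB$, where $A\in\setA$ and $B\in\setB$, be nonnegative, and let the products~\eqref{E:prod} be path-dependent bounded. Then there is a constant $c$ such that
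\[
\mu_{n}\le\exp\bigl(c\,n^{1-1/r}\bigr),\qquad n=1,2,\ldots,\qquad\text{where}\quad r=2^{N}-1.
\]
\end{theorem}

The proof needs some notation and two lemmas, in which the hypotheses of the theorem are assumed. Let $E=\{1,\ldots,N\}$, and let $\one_{S}$ be the indicator vector of $S\subseteq E$. For a nonnegative matrix $P$ put $\sigma(P)=\supp(P\one_{E})$. Then $\|P\|=\|P\one_{E}\|$ and, coordinatewise,
\begin{equation}\label{E:sandwich}
\delta\,\one_{\sigma(P)}\le P\one_{E}\le\|P\|\,\one_{\sigma(P)}\qquad\text{for some}\quad\delta=\delta(P)>0.
\end{equation}

Let $\setP(u)$ be the finite set of products $\Pi_{|u|}$ arising from all responses to the word $u$, and put
\[
R(u)=\{S\subseteq E:\ S\supseteq\sigma(P)\text{ for some }P\in\setP(u)\}.
\]
This family always contains $E$, and it equals $\{E\}$ for the empty word. There are at most $K=2^{2^{N}}$ such families. By~\eqref{E:sandwich}, $R(uv)$ consists of the supersets of the sets $\supp(Q\one_{S})$ with $S\in R(u)$ and $Q\in\setP(v)$. Consequently,
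\begin{gather}
R(u)=R(u')\quad\Longrightarrow\quad R(uv)=R(u'v),\label{E:det}\\
R(v)\subseteq R(uv).\label{E:mono}
\end{gather}
For a word $w$, we write $w(s,t]$ for its subword in positions $s+1,\ldots,t$, and abbreviate $R(w(s,t])$ to $R(s,t)$.

\begin{lemma}\label{L:loop}
There is a constant $C\ge1$ such that $R(uv)=R(u)$ implies $\nu(uv)\le C\varkappa^{|u|}$.
\end{lemma}

\begin{proof}
Since there are finitely many families, we may fix $R=R(u_{0})$ and consider only words $u$ with $R(u)=R$. Let $\Lambda=\{v:R(u_{0}v)=R\}$. By~\eqref{E:det}, this set depends only on $R$ and is closed under concatenation. Put
\[
\nu_{R}(v)=\min_{S\in R}\ \min_{\text{responses to }v}\ \max_{0\le k\le|v|}\|\Pi_{k}\one_{S}\|.
\]

We claim that $\nu_{R}$ is bounded on $\Lambda$. If $R(w)=R$, the left inequality in~\eqref{E:sandwich} gives
\[
\nu(wv)\ge\delta_{w}\,\nu_{R}(v)\quad\text{for all }v,\qquad\text{where}\quad\delta_{w}=\min_{P\in\setP(w)}\delta(P)>0.
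\]
If the claim were false, we could thus choose $v_{1},v_{2},\ldots\in\Lambda$ successively so that $\nu(u_{0}v_{1}\ldots v_{j})\ge j$. No response to the infinite sequence $u_{0}v_{1}v_{2}\ldots$ would have bounded products, contrary to the hypothesis. Hence $\nu_{R}\le C$ on $\Lambda$ for some $C\ge1$.

Now let $R(u)=R$ and $v\in\Lambda$. Take a set $S$ and a response to $v$ attaining $\nu_{R}(v)$. Precede this response by a response to $u$ whose product $P$ satisfies $\sigma(P)\subseteq S$. During $u$ the norms are at most $\varkappa^{|u|}$. Afterwards they are at most $C\varkappa^{|u|}$, by the right inequality in~\eqref{E:sandwich}.
\end{proof}

Call a word \emph{thin} if $R(u)$ has at most two members for each of its prefixes $u$.

\begin{lemma}\label{L:thin}
The function $\nu$ is bounded on thin words.
\end{lemma}

\begin{proof}
We cut a thin word $w$ of length $n$ into pieces in several rounds, starting from $s=0$. If $R(s,t)=\{E\}$ for all $t\in[s,n]$, then $\nu(w(s,n])\le C$ by Lemma~\ref{L:loop} with $u$ empty, and we stop.

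Otherwise let $t>s$ be the first position with $R(s,t)\ne\{E\}$. As before, $\nu(w(s,t-1])\le C$. Since $R(s,t-1)=\{E\}$, relation~\eqref{E:det} gives $R(t-1,t)=R(s,t)$. This family has at least two members and is contained in $R(0,t)$ by~\eqref{E:mono}. As $w$ is thin, it equals $R(0,t)$.

Let $s'\ge t$ be the last position with $R(0,s')=R(0,t)$. By~\eqref{E:det}, $R(t-1,s')=R(0,s')=R(t-1,t)$. Lemma~\ref{L:loop} with $|u|=1$ yields $\nu(w(t-1,s'])\le C\varkappa$. We begin the next round at $s'$.

The family $R(0,t)$ used in a round never occurs after that round, so there are at most $K$ complete rounds. By~\eqref{E:nu}, $\nu(w)\le C(C^{2}\varkappa)^{K}$.
\end{proof}

We can now cover an arbitrary word by subwords to which one of the lemmas applies.

\begin{proof}[Proof of Theorem~\ref{T:upper}]
For $N=1$ every word is thin, and Lemma~\ref{L:thin} applies. Let $N\ge2$, let $w$ have length $n\ge2$, and put $m=\lceil n^{1/r}\rceil\ge2$. The constants implied by $O(\cdot)$ below do not depend on $w$ or $n$. Write $x_{+}=\max\{x,0\}$. For each position $t\in\{1,\ldots,n\}$, define
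\[
R_{j}(t)=R\bigl((t-m^{j})_{+},\,t\bigr),\qquad j=1,\ldots,r.
\]
By~\eqref{E:mono}, $R_{1}(t)\subseteq\cdots\subseteq R_{r}(t)$.

Call $t$ \emph{rich} if $R_{1}(t)$ has at least three members. The cardinalities of the $r$ families $R_{j}(t)$ then lie in $\{3,\ldots,2^{N}\}$, a set of only $r-1$ numbers. Hence $R_{j}(t)=R_{j+1}(t)$ for some $j\in\{1,\ldots,r-1\}$. Choose such a $j$ and give $t$ the \emph{colour} $(j,R_{j}(t))$. There are at most $rK$ colours.

Fix a colour $(j,R)$. Partition $\{1,\ldots,n\}$ into at most $2m^{r-j-1}$ intervals of length at most $m^{j+1}-m^{j}$. In each interval containing positions of this colour, let $t\le t'$ be the first and the last of them, and put $s=(t-m^{j})_{+}$. Then $R(s,t)=R$. Moreover,
\[
(t'-m^{j+1})_{+}\le s\le(t'-m^{j})_{+},
\]
and therefore $R=R_{j}(t')\subseteq R(s,t')\subseteq R_{j+1}(t')=R$. By Lemma~\ref{L:loop},
\[
\ln\nu(w(s,t'])\le\ln C+m^{j}\ln\varkappa=O(m^{j}).
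\]
Doing this for all colours, we obtain $O(m^{r-2})$ intervals $(s,t']$ covering all rich positions. The sum of $\ln\nu$ over the corresponding subwords is $O(m^{r-1})$.

The uncovered positions form $O(m^{r-2})$ intervals of total length at most $m^{r}$. Cut them into $O(m^{r-1})$ intervals of length at most $m$. If $(s,t']$ is one of these and $s<t\le t'$, then $t$ is not rich and $R(s,t)\subseteq R_{1}(t)$. Thus $w(s,t']$ is thin. By Lemma~\ref{L:thin}, the sum of $\ln\nu$ over these subwords is also $O(m^{r-1})$.

From the resulting cover of $\{1,\ldots,n\}$ extract a minimal subcover $(s_{i},t_{i}]$, $i=1,\ldots,l$, with $0=s_{1}<\cdots<s_{l}$. Put $s_{l+1}=n$. Then $s_{i+1}\le t_{i}$ for each $i$, and~\eqref{E:nu} gives
\[
\ln\nu(w)\le\sum_{i=1}^{l}\ln\nu(w(s_{i},s_{i+1}])\le\sum_{i=1}^{l}\ln\nu(w(s_{i},t_{i}])=O(m^{r-1})=O(n^{1-1/r}).\qedhere
\]
\end{proof}

\section{Sharpness of the Exponent}
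The number $2^{N}-1$ arose from counting all subsets of coordinates. This count cannot be reduced.

\begin{theorem}\label{T:lower}
For every $N\ge2$ there are finite sets of nonnegative matrices $\setA\subset\setM(N,M)$ and $\setB\subset\setM(M,N)$, with $M=N2^{N}$, such that the products~\eqref{E:prod} are path-dependent bounded and, for some $c>0$ and all large $n$,
\[
\mu_{n}\ge\exp\bigl(c\,n^{1-1/r}\bigr),\qquad r=2^{N}-1.
\]
\end{theorem}

\begin{proof}
\emph{Moves of a token.} Put $p_{S}=\one_{S}/|S|$ for $S\ne\emptyset$, and $p_{\emptyset}=0$. For $S,T\subseteq E$, the \emph{move} $S\to T$ with price $\tau\in\{1,2\}$ is the matrix
\[
F=\tau\,p_{T}\one_{S}^{\top}+2N\,p_{E}\one_{E\setminus S}^{\top}.
\]
It is \emph{free} if $\tau=1$ and \emph{paid} if $\tau=2$. Let $U\ne\emptyset$. If $U\subseteq S$, we say that the move \emph{matches} $U$; in this case $Fp_{U}=\tau p_{T}$. Otherwise $Fp_{U}\ge2p_{E}$.

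Accordingly, we follow a token that starts at $U_{0}=E$ with weight $W_{0}=1$. A matching move takes it to $T$ and multiplies its weight by $\tau$. Any other move takes it to $E$ and doubles its weight. At $\emptyset$ the token stops. By nonnegativity, $\Pi_{n}p_{E}\ge W_{n}p_{U_{n}}$, with equality if all moves match. Hence $\|\Pi_{n}\|\ge W_{n}$ as long as $U_{n}\neq\emptyset$, and $\|\Pi_{n}\|\le NW_{n}$ if all moves match.

\emph{The menus.} Let $Z=\{2,\ldots,N\}$. List the other $r$ subsets of $E$ as $S_{0}=E,S_{1},\ldots,S_{r-1}=\emptyset$, in decreasing order of $\sum_{i\in S}2^{-i}$. Then $S_{i}\subseteq S_{j}$ implies $i\ge j$. With $h=2^{N-1}-1\ge1$, the sets containing $1$ are $S_{0},\ldots,S_{h}$, and $S_{h}=\{1\}$. For $1\le k\le r-1$ put
\[
T_{k}=Z\quad\text{if }k\le h+1,\qquad T_{k}=S_{h}\quad\text{if }k>h+1.
\]
The alphabet consists of the $2^{N}$ letters $f,f',g_{1},\ldots,g_{r-1}$, with the following menus.
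\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l}
letter & free moves & paid moves\\ \hline
$f$ & $S_{j}\to S_{j}$ for all $j$ & $Z\to Z$\\
$f'$ & $S_{j}\to S_{j}$ for $j\ne h$ & $Z\to Z$,\quad $S_{h}\to S_{h}$,\quad $S_{h}\to S_{h+1}$\\
$g_{k}$ & $S_{j}\to S_{j}$ for $j\ge k$ & $E\to Z$,\quad $T_{k}\to S_{k}$,\quad and also $Z\to S_{h}$ if $k>h$
\end{tabular}
\end{center}

\emph{Path-dependent boundedness.} It suffices to answer each infinite sequence by matching moves, only finitely many of them paid. Every menu contains a move from $E$, which matches any token. Every menu also allows a token at $Z$ to stay there. If the letters $g_{j}$ occur only finitely often, we use the moves from $E$ throughout.

Otherwise let $k$ be the largest index for which $g_{k}$ occurs infinitely often. Use the moves from $E$ until all letters $g_{j}$ with $j>k$ have passed, and then put the token at $Z$ on an occurrence of $g_{k}$. Let $t_{1}<t_{2}$ be the times of the next two occurrences of $g_{k}$.

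If $k\le h+1$, hold the token at $Z$ and move it to $S_{k}$ at time $t_{1}$. If $k>h+1$, let $t\in[t_{1},t_{2})$ be the last time before $t_{2}$ at which a letter $g_{j}$ with $j>h$ occurs. Hold the token at $Z$ and move it to $S_{h}$ at time $t$. All letters between $t$ and $t_{2}$ allow it to stay there, and at time $t_{2}$ we move it to $S_{k}$.

From then on the token can be held at $S_{k}$ by free moves, unless $k=h$ and a letter $f'$ occurs. In that case we move it once to $S_{h+1}$, where free moves hold it forever.

\emph{The lower bound.} Fix $m\ge2$. Put $f_{k}=f$ for $k\le h+1$ and $f_{k}=f'$ for $k>h+1$. Let $x_{0}$ be the empty word, and define
\[
x_{k}=(x_{k-1})^{m}\,(f_{k})^{m^{k}}\,g_{k},\qquad k=1,\ldots,r-1.
\]
By induction, $|x_{k}|\le2km^{k}$. Say that $S_{j}$ has \emph{level} $j$ and $Z$ has level $0$. The level can rise only through the moves $T_{j}\to S_{j}$, $Z\to S_{h}$ and $S_{h}\to S_{h+1}$. The menus therefore have the following properties.
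\begin{enumerate}
\item[(a)] No letter of $x_{k}$ other than the final $g_{k}$ takes a token of level less than $k$ to a level $k$ or higher. Here we use that $f'$ occurs in $x_{k}$ only if $k>h+1$.
\item[(b)] Suppose that a token of level less than $k$ is not contained in $T_{k}$. Then every move of $g_{k}$ doubles its weight and takes it to $E$, to $Z$ or, only if $k>h+1$, to $S_{h}$. Indeed, neither the free moves nor the moves from $T_{k}$ match. The new level is less than $k$, and less than $k-1$ if $k\ge2$.
\item[(c)] A token of level less than $k$ that is contained in $T_{k}$ equals $T_{k}$. Moreover, the letter $f_{k}$ can bring a token to $T_{k}$ only by the matching paid move $T_{k}\to T_{k}$.
\end{enumerate}

We prove by induction on $k$ that a token entering the word $(x_{k})^{m}$ at a level less than $k$ has its weight doubled at least $(m-1)^{k}$ times within this word, before it reaches $\emptyset$.

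Suppose that the token is contained in $T_{k}$ just before some letter $g_{k}$, and take the first such occasion. By (a) and (b), its level has been less than $k$ up to then. Applying (c) backwards, we see that all $m^{k}$ preceding letters $f_{k}$ were answered by paid moves, which suffices.

Suppose that there is no such occasion. Then the level stays below $k$, and (b) applies at each of the $m$ letters $g_{k}$. For $k=1$ this gives $m$ doublings. For $k\ge2$, the last $m-1$ copies of $(x_{k-1})^{m}$ are entered at a level less than $k-1$, and each gives $(m-1)^{k-1}$ doublings. This completes the induction.

Taking $k=r-1$, we obtain $\mu_{n}\ge2^{(m-1)^{r-1}}$ whenever $n\ge2rm^{r}$. The theorem follows.
\end{proof}

\section{Matrices with Elements of Arbitrary Sign}
When cancellations are possible, nothing beyond~\eqref{E:subexp} can be asserted.

\begin{theorem}\label{T:signed}
For every sequence of positive numbers $\varepsilon_{n}\to0$ there are finite sets $\setA\subset\setM(2,4)$ and $\setB\subset\setM(4,2)$ such that the products~\eqref{E:prod} are path-dependent bounded and $\mu_{n}\ge e^{\varepsilon_{n}n}$ for all large $n$.
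\end{theorem}

The sequence $\{\varepsilon_{n}\}$ will be encoded in a single angle, supplied by the next lemma. Write $\langle x\rangle$ for the distance from $x\in\mathbb{R}$ to the nearest integer, so that $2\langle x\rangle\le|\sin\pi x|\le\pi\langle x\rangle$. For $p\in\mathbb{Z}^{3}$ put $|p|=|p_{1}|+|p_{2}|+|p_{3}|$. Let $\xi=(2^{1/4},2^{1/2},2^{3/4})$. There is a $c_{0}\in(0,1]$ such that
\begin{equation}\label{E:liouville}
\langle p\cdot\xi\rangle\ge c_{0}|p|^{-3},\qquad p\ne0.
\end{equation}
Indeed, the difference between $p\cdot\xi$ and the nearest integer is a nonzero algebraic integer in $\mathbb{Q}(2^{1/4})$. Its other three conjugates are $O(|p|)$, and the product of all four is a nonzero integer.

Put $D=24/c_{0}$, so that $D^{s}\ge8s^{3}/c_{0}$ for all integers $s\ge1$. Define
\[
\varrho(p)=D^{-|p|-2},\qquad q_{-1}=(1,0,-1),\qquad q(L,k)=\bigl((k+1)L,\,k,\,1\bigr).
\]

\begin{lemma}\label{L:angle}
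For any positive integers $n_{0},n_{1},\ldots$ there are a real number $\theta$ and integers $k_{0}<k_{1}<\cdots$, with $k_{L}\ge n_{L}$, such that the vectors $q_{L}=q(L,k_{L})$ satisfy
\begin{align}
\langle q_{L}\cdot\xi-\theta\rangle&\le\eta_{L}:=\pi^{-1}2^{-k_{L}-1}\varrho(q_{L}),&&L\ge0,\label{E:near}\\
\langle p\cdot\xi-\theta\rangle&\ge\varrho(p),&&p\notin\{q_{-1},q_{0},q_{1},\ldots\}.\label{E:far}
\end{align}
\end{lemma}

\begin{proof}
We choose the $k_{L}$ successively, maintaining the condition
\begin{equation}\label{E:ind}
\langle(p-q_{L})\cdot\xi\rangle>\varrho(p),\qquad p\notin\{q_{-1},\ldots,q_{L}\}.
\end{equation}
For $L=-1$ it follows from~\eqref{E:liouville} and the choice of $D$. Suppose that it holds for $L-1$. Since $\varrho$ decays exponentially, \eqref{E:liouville} and~\eqref{E:ind} give a $c_{1}>0$ with
\begin{equation}\label{E:margin}
\langle(p-q_{L-1})\cdot\xi\rangle\ge\varrho(p)+c_{1}(1+|p|)^{-3},\qquad p\notin\{q_{-1},\ldots,q_{L-1}\}.
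\end{equation}
For irrational $\omega$ and real $x$, there are arbitrarily large integers $k$ with $\langle k\omega-x\rangle<3/k$, see~\cite[Theorem~440]{HW}. Taking $\omega=L\xi_{1}+\xi_{2}$, we find arbitrarily large $k$ with
\[
\langle(q(L,k)-q_{L-1})\cdot\xi\rangle<3/k.
\]

Every sufficiently large such $k$, taken as $k_{L}$, satisfies~\eqref{E:ind}. For $|p|\le k^{1/4}$ this follows from~\eqref{E:margin}, since $c_{1}(1+k^{1/4})^{-3}>3/k$. For $|p|>k^{1/4}$ we have $|p-q(L,k)|=O(|p|^{4})$, with a constant depending only on $L$. By~\eqref{E:liouville}, the left-hand side of~\eqref{E:ind} is then at least a constant multiple of $|p|^{-12}$, which exceeds $\varrho(p)$ when $k$ is large.

We also require $k_{L}\ge n_{L}$ and, for $L\ge1$, that $k_{L}>k_{L-1}$ and $3/k_{L}\le2^{-L}\min_{0\le i<L}\eta_{i}$. Then $q_{L}\cdot\xi$ converges modulo $1$ to a number $\theta$ satisfying~\eqref{E:near}. Passing to the limit in~\eqref{E:ind} gives~\eqref{E:far}.
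\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:signed}]
Since $\varepsilon_{n}$ may be increased by $n^{-1/2}$, the choice of norm is immaterial. We use the Euclidean norm and identify $\mathbb{R}^{2}$ with $\mathbb{C}$. Choose $n_{L}$ so that $\varepsilon_{n}\le(\ln2)/(L+2)$ for all $n\ge n_{L}$, and apply Lemma~\ref{L:angle}. Put
\begin{gather*}
\zeta(p)=D^{|p|}e^{i\pi p\cdot\xi},\qquad\alpha=\zeta(1,0,0),\qquad\beta=\zeta(0,1,0),\qquad\gamma=\zeta(0,0,1),\\
\varphi(z)=D^{2}\im\bigl(e^{-i\pi q_{-1}\cdot\xi}z\bigr),\qquad\psi(z)=D^{2}\im\bigl(e^{-i\pi\theta}z\bigr).
\end{gather*}
Then
\begin{equation}\label{E:tests}
\begin{aligned}
|\re\zeta(p)|&\ge1&&\text{for all }p,\\
|\varphi(\zeta(p))|&\ge1&&\text{for }p\ne q_{-1},\\
|\psi(\zeta(p))|&\ge1&&\text{for }p\notin\{q_{-1},q_{0},q_{1},\ldots\}.
\end{aligned}
\end{equation}
The first inequality is trivial for $p=0$, and otherwise follows from $|\cos\pi x|\ge\langle2x\rangle$, \eqref{E:liouville} and the choice of $D$. The second follows from~\eqref{E:ind} with $L=-1$, and the third from~\eqref{E:far}. On the other hand, $\varphi(\zeta(q_{-1}))=0$, and $|\psi(\zeta(q_{L}))|\le2^{-k_{L}-1}$ for $L\ge0$ by~\eqref{E:near}.

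Take the alphabet $\{0,1\}$ with the following menus of real-linear maps:
\begin{align*}
\setF_{0}:&\quad z\mapsto\alpha z,\quad z\mapsto\re z,\quad z\mapsto\varphi(z);\\
\setF_{1}:&\quad z\mapsto2\beta z,\quad z\mapsto2\bar z,\quad z\mapsto2\gamma\re z,\quad z\mapsto2\gamma\psi(z),\quad z\mapsto2\varphi(z).
\end{align*}

\emph{Path-dependent boundedness.} If the sequence has finitely many ones, answer every zero by the projection $\re z$. Otherwise let $L_{1},L_{2},\ldots\ge0$ be the numbers of zeros between consecutive ones. At any letter $1$, the map $2\gamma\re z$ places the range of the product in the line $\mathbb{R}\gamma$.

Suppose that $L_{j+1}>L_{j}$ for some $j$. Place the range in $\mathbb{R}\gamma$ just before the $j$th block of zeros. Multiply by $\alpha$ throughout that block, apply $2\bar z$ at the next letter $1$, and multiply by $\alpha$ on the next $L_{j}+1$ zeros. The range now lies in $\mathbb{R}\alpha\bar\gamma=\mathbb{R}\zeta(q_{-1})$. At the following letter, $\varphi$ or $2\varphi$ annihilates the product.

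If there is no such $j$, then $L_{j}$ is eventually equal to a constant $L$. Once this has happened, place the range in $\mathbb{R}\gamma$. Multiply by $\alpha$ and $2\beta$ through $k_{L}+1$ blocks of zeros and the $k_{L}$ ones between them. This takes $\gamma$ to $2^{k_{L}}\zeta(q_{L})$. At the next letter $1$ apply $2\gamma\psi(z)$. The whole cycle multiplies $\gamma$ by a real number of modulus at most one, so repeating it keeps the products bounded.

\emph{The lower bound.} Fix $L\ge0$ and any response to the periodic sequence $10^{L}10^{L}\ldots$ Consider the image of $z=1$ after $n\le k_{L}$ steps. Suppose that $l$ ones have been read, and that $j\le L$ zeros have followed the last of them. We claim that the image equals $t\zeta(p)$, where $t$ is real, $|t|\ge2^{l}$, and
\begin{equation}\label{E:forms}
p_{3}=0,\qquad\text{or}\qquad p=(j+bL,\,b,\,1),\qquad\text{or}\qquad p=(j-L+bL,\,b,\,-1),
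\end{equation}
with an integer $b$ satisfying $|b|<n$ in the last two cases. Initially $t=1$ and $p=0$.

Multiplication by $\alpha$ or $\beta$ adds a unit vector to $p$ and does not decrease $|t|$. Conjugation changes $p$ to $-p$. These operations preserve the first form in~\eqref{E:forms}. In the other two forms, multiplication by $\alpha$ increases $j$ by one. Before a letter $1$ we have $j=L$, and after it $j=0$. So multiplication by $2\beta$ preserves the form and replaces $b$ by $b+1$, whereas $2\bar z$ interchanges the two forms and replaces $b$ by $-b$.

The remaining maps lead to $p=0$ or, at a letter $1$, possibly to $p=(0,0,1)$. To estimate $|t|$ for them, it suffices to check that~\eqref{E:tests} applies. The equality $p=q_{-1}$ would require $b=0$ and $j=L+1$, which is impossible. The functional $\psi$ is used only at a letter $1$. There the equality $p=q_{L'}$ with $L'\ge0$ would mean $q(L,b)=q(L',k_{L'})$. This forces $b=k_{L'}$ and then $L=L'$, contradicting $|b|<k_{L}$. The claim is proved.

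It follows that $\mu_{n}\ge2^{n/(L+1)}$ for $n\le k_{L}$. Given $n>k_{0}$, choose $L\ge1$ with $k_{L-1}<n\le k_{L}$. Then $\varepsilon_{n}\le(\ln2)/(L+1)$, and hence $\mu_{n}\ge e^{\varepsilon_{n}n}$.
\end{proof}

\section{Boundedness with Finite Preview}
The responses in Theorems~\ref{T:example} and~\ref{T:lower} use information about the arbitrarily distant future. For nonnegative matrices, every counterexample must do so.

\begin{definition}
A \emph{controller with preview} $d\ge0$ is a rule that determines each $B_{n}$ as a function of $A_{1},\ldots,A_{n+d-1}$.
\end{definition}

\begin{theorem}\label{T:preview}
Let all matrices $AB$ be nonnegative. Suppose that some controller with preview $d$ gives $\sup_{n}\|\Pi_{n}\|<\infty$ for every $\{A_{n}\in\setA\}$. Then there are a constant $C$ and a controller with the same preview that gives $\|\Pi_{n}\|\le C$ for all $n$ and all $\{A_{n}\in\setA\}$.
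\end{theorem}

\begin{proof}
A \emph{position} is a pair $(S,y)$, where $S\subseteq E$ and $y$ is a word of length $d$. Call it \emph{good} if some controller with preview $d$ keeps $\|\Pi_{n}\one_{S}\|$ bounded, uniformly over $n$ and over all sequences beginning with $y$. There are finitely many positions, so one bound $C\ge1$ serves all good ones. Since $B_{1}$ may depend on $y$, it suffices to show that all positions $(E,y)$ are good.

Fix the controller from the hypothesis. A word $(A_{1},\ldots,A_{n+d})$, $n\ge0$, then determines the product $\Pi_{n}$ and the position $(\sigma(\Pi_{n}),(A_{n+1},\ldots,A_{n+d}))$. Call the word \emph{bad} if none of its prefixes of length at least $d$, itself included, determines a good position.

We claim that every bad word $w$ has bad extensions with products of arbitrarily large norm. Suppose that these norms are at most $H$, and let $w$ have product $P$ and position $(S,y)$. Starting from $(S,y)$, imitate the behaviour of the fixed controller after $w$ until a good position first appears. Then switch to a controller serving that position. By~\eqref{E:sandwich}, the image of $\one_{S}$ has norm at most $\varkappa H/\delta(P)$ up to and including the time of the switch. At that time its support is the set in the good position, so afterwards its norm is at most $C\varkappa H/\delta(P)$. Thus $(S,y)$ is good, a contradiction.

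If a bad word existed, repeated use of the claim would give an infinite sequence on which the fixed controller has unbounded products. Hence there are no bad words, and all positions $(E,y)$ are good.
\end{proof}

\section{Remarks and Open Questions}

\begin{remark}
Problem~1 of~\cite{Koz26} asks whether path-dependent boundedness implies that every $\{A_{n}\}$ admits a $\{B_{n}\}$ with $\sup_{n\ge m}\|A_{n}B_{n}\cdots A_{m}B_{m}\|<\infty$. By~\cite[Theorem~2]{Koz26}, this property implies uniform path-dependent boundedness, so Theorem~\ref{T:example} gives a negative answer. Problem~2 asks whether a common bound for the sequences with some fixed prefix implies a common bound for the tails. The same example, with the prefix $(Y,Y)$, shows that it does not.
\end{remark}

\begin{remark}
Our results also describe the constant in Theorem~A. For path-dependent bounded products, let $C(\varepsilon)$ be the infimum of all $C$ such that every $\{A_{n}\}$ admits a $\{B_{n}\}$ with $\|\Pi_{n}\|\le Ce^{\varepsilon n}$ for all $n\ge0$. After multiplying $\setA$ by $\lambda_{0}\in(0,1)$, this is the overshoot needed to guarantee the decay rate $\lambda_{0}e^{\varepsilon}$ for all disturbances, when each one separately can be damped at the rate $\lambda_{0}$. For nonnegative matrices,
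\[
\ln C(\varepsilon)=O\bigl(\varepsilon^{-(2^{N}-2)}\bigr)\qquad\text{as}\quad\varepsilon\to0,
\]
and this order is attained for every $N\ge2$. Indeed, take $n=\lceil(c/\varepsilon)^{r}\rceil$ with $c$ from Theorem~\ref{T:upper}. Then $\mu_{n}\le e^{\varepsilon n}$, and answering consecutive words of length $n$ optimally gives $C(\varepsilon)\le\mu_{n}$. Conversely, $\ln C(\varepsilon)\ge\ln\mu_{n}-\varepsilon n$ for every $n$. It remains to take $n=\lfloor(c/(2\varepsilon))^{r}\rfloor$ with $c$ from Theorem~\ref{T:lower}.
\end{remark}

\begin{remark}\label{R:causal}
Nonnegativity cannot be dropped from Theorem~\ref{T:preview}, even for $N=2$ and $d=0$. Consider the following maps of the $(x,y)$-plane:
\begin{gather*}
H=\diag(\tfrac12,1),\qquad U=\diag(4,2),\qquad J=\diag(-2,2),\\
Q(x,y)=(2y,2y),\qquad V(x,y)=(0,4x+4y).
\end{gather*}
Take $\setF_{0}=\{H,U,V\}$ and $\setF_{1}=\{Q,J,U,V\}$. Answer the first letter $1$ by $Q$, the second by $J$, and all zeros before the second letter $1$ by $H$. If there were $L$ zeros between these two ones, then $L$ applications of $U$ followed by $V$ annihilate the product. This rule always gives bounded products. It has preview $0$, because a matrix $B\in\setB$ specifies a choice for both letters at once.

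Now follow the vector $(0,1)$ under any response to $(10^{m})^{m}$. Until it vanishes, $x/y$ is $0$ or $\pm2^{j}$ with $j\in\mathbb{Z}$. The map $H$ preserves $y$. Every other map at least doubles $|y|$, except $V$ at $x/y=-1$. So if the vector never vanishes, $|y|$ reaches $2^{m}$. To reach $x/y=-1$ after the last use of $Q$, one must cross a whole block of zeros, avoid $V$, and use $U$ as often as $H$. Then $U$ is used at least $m/2$ times. In either case $\mu_{m(m+1)}\ge2^{m/2}$.
\end{remark}

The examples in Theorem~\ref{T:lower} have a large inner dimension $M$. For $M=N=2$, Theorems~\ref{T:example} and~\ref{T:upper} place the optimal exponent between $\frac12$ and $\frac23$.

\begin{problem}
What is the optimal exponent in Theorem~\ref{T:upper} for square nonnegative factors, that is, for $M=N$?
\end{problem}

The responses in Theorem~\ref{T:signed} use the whole future of the disturbance, while the controller in Remark~\ref{R:causal} uses none of it.

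\begin{problem}
Does Theorem~\ref{T:signed} remain true, with $N=2$, if boundedness must be achieved by a controller with preview $0$?
\end{problem}

\end{document}
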